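# Exact rates and lower bounds for the stochastic proximal Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the undamped stochastic proximal Newton's method for the sum of a separable convex function and a smooth strongly convex function. We assume the latter to be a strongly convex separable function plus a convex function of $r$ linear forms, with Hessians that differ by at most a factor $1+\delta$. On $\mathbb R^n$, for $r<n$, $\delta\le1$, and any i.i.d. sampling, the worst expected relative function value error after $N$ steps, over all condition numbers, is exactly $(1-(1-\delta^2)\pi)^N$. Here $\pi$ is the least probability that $r+1$ given coordinates are sampled together. For $\delta>1$ convergence can fail. For quadratic smooth terms and permutation-invariant samplings, we also find the exact one-step factor for every rank and condition number. Finally, we consider methods that choose a fixed fraction $p<1$ of the coordinates adaptively from iterates and residuals. They can need $\Omega(r)$ steps for an error reduction that takes $O(1)$ steps without the non-smooth term. For quadratic smooth terms and large $n$, this order is optimal.

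## 1 Introduction

Second-order information is often affordable on some of the variables even when a full Newton step is not. This is useful for problems of the form

$$\min_u\ F(u):=G(u)+J(u),\qquad G(u)=\sum_{j=1}^n G_j(u_j),\tag{P}$$

where $J$ is smooth and strongly convex, and the convex functions $G_j$ model constraints or regularisation on the blocks $u_j$. Write $P_S$ for the projection onto the blocks in $S$. The *stochastic proximal Newton's method* draws random sets $S(i)$ and iterates $u^{i+1}:=T_{S(i)}u^i$, where

$$T_Su:=\operatorname*{arg\,min}_{v\in u+\operatorname{ran}P_S}\ G(v)+\langle\nabla J(u),v-u\rangle+\frac12\|v-u\|^2_{\nabla^2J(u)}.\tag{SN}$$

Valkonen [18, Section 3] analyses (SN) as a non-linearly preconditioned proximal point method. He assumes the Hessian stability

$$\nabla^2J(\zeta)\le(1+\delta)\nabla^2J(\eta)\quad\text{for all }\zeta,\eta,\tag{J-S}$$

and measures the sampling by the largest $\bar p$ such that

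$$\mathbb E[(I-P_S)\nabla^2J(\zeta)(I-P_S)]\le(1-\bar p)\nabla^2J(\zeta)\quad\text{for all }\zeta.\tag{1.1}$$

He obtains linear convergence when $\delta<(3-\sqrt{9-8\bar p})/4$, a bound that never exceeds $1/2$. A feature of his approach is that $G$ enters at no extra cost. We ask how far these conditions can be relaxed, and whether $G$ remains free once the rates are sharp.

For $G=0$, much is known. Qu, Richtárik, Takáč and Fercoq [13] express the rate through the expected inverse of the sampled Hessian. Rodomanov and Kropotov [15] and Mutný, Dereziński and Krause [9] show that determinantal samplings remove the largest eigenvalues from this rate. For $G\ne0$, the rate proved in [13] is weaker, which its authors attribute to their analysis. Whether the rate of volume sampling extends to composite problems is asked in [15].

We consider $J$ that is separable up to a convex term of rank $r$, in the sense of (J-R) below. For $\delta\le1$, we prove that one step multiplies the expected error by at most $1-(1-\delta^2)\rho$, with explicit $\rho$. This gives linear convergence for every $\delta<1$ and every i.i.d. sampling that reaches each block, with no condition on $\bar p$. For $\delta>1$ convergence can fail. With $k:=\min\{r+1,n\}$, two of our choices of $\rho$ cannot be improved:

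- For any sampling, we may take $\rho=\min_{|C|=k}\mathbb P[C\subset S]$. On $\mathbb R^n$ with $r<n$ and an unrestricted condition number, the resulting bound is exact for every number of i.i.d. steps.
- For permutation-invariant samplings and condition number $\kappa$, we may take $\rho=\mathbb E[s/(s+\kappa(k-s))]$, where $s=|S\cap\{1,\dots,k\}|$. For quadratic $J$ this is the exact one-step constant.

We then bound what adaptive sampling can achieve. Let $J$ be quadratic with Hessian $\mu I+B^*B$, where $B\in\mathbb R^{r\times n}$, and allow $pn$ coordinates per step for a fixed $p\in(0,1)$. Suppose $n$ is a multiple of $r(r+1)/2$ and $n/\log n\ge c_pr^2$ for a suitable constant $c_p$. The best worst-case number of steps for reducing the expected error fourfold is then as follows, with constants depending only on $p$.

| Non-smooth term | Sets $S(i)$ chosen from | Steps |
|---|---|---|
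| none | $J$ | $\Theta(1)$, by [15] |
| any separable $G$ | $J$, iterates and residuals (Definition 4.1) | $\Theta(r)$ |
| any separable $G$ | $J$ | $\Theta(p^{-r})$ |

The gap observed in [13] is therefore real, and the question of [15] has a negative answer for every sampling computed from $J$ alone.

Section 2 contains the upper bounds, Section 3 their sharpness, and Section 4 the adaptive methods.

We build on several earlier ideas. The conformal decompositions of Rockafellar [14] have been used for linearly constrained coordinate descent by Tseng and Yun [17] and by Necoara and Patrascu [10]; Example 2.3 is close to the argument of the latter. The factor $\delta^2$ comes from Taylor, Hendrickx and Glineur [16]. Damped Newton methods under Hessian stability are studied in [5, 8]. Section 4 uses Nesterov's chain quadratic [11], a support restriction as in [2], and Clarkson's idea [3] of adding violators to a random sample.

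## 2 An iteration-wise estimate

### 2.1 Notation and general setup

Let $U$ be a real Hilbert space, and $P_1,\dots,P_n$ mutually orthogonal projections that sum to $I$. We write $[n]:=\{1,\dots,n\}$, $u_j:=P_ju$, $P_S:=\sum_{j\in S}P_j$, and $\|u\|_A^2:=\langle Au,u\rangle$. Each $G_j$ is convex, proper and lower semicontinuous. We assume that $J\in C^2(U)$ has the structure

$$J(u)=\sum_{j=1}^nJ_j(u_j)+\Psi(u),\qquad \Psi=\Psi\circ Q,\qquad\operatorname{rank}Q\le r.\tag{J-R}$$

Here $Q$ is an orthogonal projection, each $J_j$ is $\mu$-strongly convex, and $\Psi$ is convex with $L$-Lipschitz gradient, for some $\mu,L>0$. We allow $r=\infty$, so every strongly convex $J\in C^2(U)$ with Lipschitz gradient qualifies. We set

$$\kappa:=1+L/\mu,\qquad k:=\min\{r+1,n\},\qquad f_j:=G_j+J_j.$$

The minimiser of $F$ is $\hat u$, and the error is $\mathcal E(u):=F(u)-F(\hat u)\ge\frac\mu2\|u-\hat u\|^2$. Starting points lie in $\operatorname{dom}G$. For a random set $S\subset[n]$, we define

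$$\pi_m:=\min_{|C|=m}\mathbb P[C\subset S].$$

By the *scalar case* we mean $U=\mathbb R^n$ with the coordinate projections. There, $\iota_C$ is the separable function that equals $0$ on vectors supported on $C$, and $+\infty$ elsewhere.

### 2.2 Basic estimates

**Theorem 2.1.** *Assume (J-R), and (J-S) with $\delta\le1$. Let $S\subset[n]$ be random and $\rho\in[0,1]$. Suppose that for every $C\subset[n]$ with $|C|=k$ there are $[0,1]$-valued functions $t_C$ and $\xi_{C,j}$, $(j\in C)$, of $S$ such that $\xi_{C,j}=0$ when $j\notin S$, and*

$$\mathbb E[t_C]=\rho,\qquad\mathbb E[\xi_{C,j}\mid t_C]=t_C,\qquad\kappa\operatorname{Var}[\xi_{C,j}\mid t_C]\le t_C(1-t_C).\tag{CS}$$

*Then*

$$\mathbb E[\mathcal E(T_Su)]\le\bigl(1-(1-\delta^2)\rho\bigr)\mathcal E(u)\qquad(u\in\operatorname{dom}G).\tag{DI}$$

*In particular, if the $S(i)$ are independent copies of $S$, then $\mathbb E[\mathcal E(u^N)]\le(1-(1-\delta^2)\rho)^N\mathcal E(u^0)$.*

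The sampling condition (CS) involves only $k$ blocks at a time. One may think of $t_C$ as the distance that the group $C$ should move towards the solution, and of $\xi_{C,j}$ as the move that block $j$ actually makes. Strong convexity pays for the variance of the latter.

*Proof.* By Lemma A.1, it suffices to find a random $v\in u+\operatorname{ran}P_S$ with

$$\mathbb E[F(v)]\le(1-\rho)F(u)+\rho F(\hat u).\tag{2.1}$$

A convex function with $L$-Lipschitz gradient is a Moreau envelope [1, Theorem 18.15]. Applied on $\operatorname{ran}Q$, this gives a convex, proper, lower semicontinuous $\Phi$ such that

$$\Psi(v)=\min_{z\in U}\ \Phi(Qz)+\frac L2\|v-z\|^2.\tag{2.2}$$

Let $z$ and $\hat z$ attain the minimum for $v=u$ and $v=\hat u$. We apply Lemma A.2 to $a_j:=QP_j(\hat z-z)$, obtaining weights $\alpha^c$ and sets $C_c$. Abbreviate $t_c:=t_{C_c}$ and $\xi_{c,j}:=\xi_{C_c,j}$, with $\xi_{c,j}:=0$ for $j\notin C_c$. We form the convex combinations

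$$\bar\xi_j:=\sum_c\alpha_j^c\xi_{c,j}\quad(1\le j\le n),\qquad\bar t_j:=\sum_c\alpha_j^ct_c\quad(0\le j\le n),$$

and set

$$v_j:=u_j+\bar\xi_j(\hat u_j-u_j),\qquad z_j':=z_j+\bar t_j(\hat z_j-z_j).$$

Then $v\in u+\operatorname{ran}P_S$. Moreover, (A.1) gives

$$Qz'=Qz+\sum_ct_c\sum_{j=1}^n\alpha^c_ja_j=Qz+\bar t_0\,Q(\hat z-z).$$

Since $\bar t_0\in[0,1]$ has mean $\rho$, convexity yields

$$\mathbb E[\Phi(Qz')]\le(1-\rho)\Phi(Qz)+\rho\Phi(Q\hat z).\tag{2.3}$$

Next, define on $[0,1]^2$ the convex functions

$$g_j(\xi,t):=f_j\bigl(u_j+\xi(\hat u_j-u_j)\bigr)+\frac L2\bigl\|u_j+\xi(\hat u_j-u_j)-z_j-t(\hat z_j-z_j)\bigr\|^2.$$

By (2.2) and Jensen's inequality,

$$F(v)\le\Phi(Qz')+\sum_{j=1}^ng_j(\bar\xi_j,\bar t_j)\le\Phi(Qz')+\sum_{j=1}^n\sum_c\alpha_j^c\,g_j(\xi_{c,j},t_c).\tag{2.4}$$

Fix $c$ and $j\in C_c$. Write $\xi:=\xi_{c,j}$, $t:=t_c$, $V:=\operatorname{Var}[\xi\mid t]$, and $d:=\|\hat u_j-u_j\|^2$. By (CS),

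$$\mu\,\mathbb E[\xi(1-\xi)\mid t]=\mu\bigl(t(1-t)-V\bigr)\ge\mu(\kappa-1)V=LV.$$

By strong convexity, the first term of $g_j(\xi,t)$ therefore has conditional mean at most

$$(1-t)f_j(u_j)+tf_j(\hat u_j)-\frac L2Vd.$$

The conditional mean of the second term is its value at $(t,t)$ plus $\frac L2Vd$. The variance terms cancel. Using the convexity of the second term, and then $\mathbb E[t]=\rho$, we obtain

$$\mathbb E[g_j(\xi,t)]\le(1-\rho)g_j(0,0)+\rho g_j(1,1).\tag{2.5}$$

Finally, $F(u)=\Phi(Qz)+\sum_jg_j(0,0)$ and $F(\hat u)=\Phi(Q\hat z)+\sum_jg_j(1,1)$. Inserting (2.3) and (2.5) into the expectation of (2.4) thus proves (2.1). ∎

### 2.3 Examples of samplings

**Example 2.2 (Any sampling, any rank).** The condition (CS) holds with

$$\rho=\frac{\pi_1}{\pi_1+\kappa(1-\pi_1)}.$$

Hence, for i.i.d. sets, $\mathbb E[\|u^N-\hat u\|^2]\to0$ linearly whenever $\delta<1$ and $\pi_1>0$.

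*Proof.* We may assume $\pi_1>0$. Take $t_C\equiv\rho$ and $\xi_{C,j}:=\rho\,\mathbb 1[j\in S]/\mathbb P[j\in S]$. Then $\xi_{C,j}\le1$ because $\rho\le\pi_1$, and $\kappa\operatorname{Var}[\xi_{C,j}]\le\kappa\rho^2(\pi_1^{-1}-1)=\rho(1-\rho)$. ∎

**Example 2.3 (Any sampling, any condition number).** The condition (CS) holds with $\rho=\pi_k$.

*Proof.* We may assume $\pi_k>0$. Take $\xi_{C,j}:=t_C:=\pi_k\mathbb 1[C\subset S]/\mathbb P[C\subset S]$. The conditional variances vanish. ∎

**Example 2.4 (Permutation-invariant samplings).** Suppose the law of $S$ is invariant under permutations of $[n]$. This covers uniform subsets of a fixed size, and independent sampling of the blocks with a common probability. Then (CS) holds with

$$\rho=\rho_{k,\kappa}:=\mathbb E\left[\frac{s}{s+\kappa(k-s)}\right],\qquad s:=|S\cap[k]|.$$

As $\kappa\to\infty$, this decreases to $\pi_k$.

*Proof.* Redefine $s:=|S\cap C|$, which does not change its law, and take

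$$t_C:=\frac s{s+\kappa(k-s)},\qquad\xi_{C,j}:=\frac{k\,\mathbb 1[j\in S]}{s+\kappa(k-s)}.\tag{2.6}$$

Conditioning on $t_C$ is the same as conditioning on $s$, and $\mathbb P[j\in S\mid s]=s/k$ for $j\in C$. Thus $\xi_{C,j}$ has conditional mean $t_C$ and conditional variance

$$\frac{s(k-s)}{(s+\kappa(k-s))^2}=\frac{t_C(1-t_C)}\kappa.\qquad∎$$

For comparison, we record the rate available without $G$. It is a direct consequence of [15].

**Example 2.5 (Volume sampling for $G=0$).** In the scalar case, let $J$ be quadratic with Hessian $A=\mu I+B^*B$, where $B\in\mathbb R^{r\times n}$. Sample sets of size $\tau>r$ with probabilities proportional to the principal minors of $A$. Then (DI) holds with $\delta=0$ and $\rho=(\tau-r)/(n-r)$.

*Proof.* Let $\lambda$ be the vector of eigenvalues of $A$, $\lambda_{-j}$ the same vector without its $j$th entry, and $\sigma_m$ the elementary symmetric polynomials. By [15, Lemmas 3.2 and 3.3], the matrix $\mathbb E[(P_SAP_S)^\dagger]$ has the eigenvectors of $A$, with eigenvalues $\sigma_{\tau-1}(\lambda_{-j})/\sigma_\tau(\lambda)$.

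With $g=\nabla J(u)$, a step decreases $F$ by $\frac12\langle(P_SAP_S)^\dagger g,g\rangle$, while $\mathcal E(u)=\frac12\langle A^{-1}g,g\rangle$. We may therefore take $\rho=\min_jq_j$ for $q_j:=\lambda_j\sigma_{\tau-1}(\lambda_{-j})/\sigma_\tau(\lambda)$. These numbers are at most one, sum to $\tau$, and are ordered like the $\lambda_j$. The $n-r$ smallest are equal, so each is at least $(\tau-r)/(n-r)$. ∎

## 3 Sharpness of the estimates

From now on we work in the scalar case.

### 3.1 A fixed condition number

The extremal function is a permutation-invariant quadratic, of a type also used in [6].

**Theorem 3.1.** *Let $r\ge0$ and $\mu,L>0$. There are a quadratic $J$ satisfying (J-R) and a point $u^0\ne\hat u$ such that, for $G=0$ and every permutation-invariant i.i.d. sampling,*

$$\mathbb E[\mathcal E(u^1)]=(1-\rho_{k,\kappa})\mathcal E(u^0),\qquad\mathbb E[\mathcal E(u^N)]\ge(1-\rho_{k,\kappa})^{2N}\mathcal E(u^0)\quad(N\ge1).$$

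For $\delta=0$, Example 2.4 thus gives the exact one-step factor, and the worst-case iteration count to within a factor of two.

*Proof.* Let $C:=[k]$, and let $Q$ project onto the vectors that are supported on $C$ and have zero sum. Its rank is $k-1\le r$. Take $J(u):=\frac\mu2\|u\|^2+\frac L2\|Qu\|^2$, and let $u^0:=\mathbf 1_C$ be the indicator vector of $C$.

With $s:=|S\cap C|$, the partial derivative of $J$ at $\mathbf 1_C-\xi\mathbf 1_{S\cap C}$ in a coordinate $j\in S\cap C$ is

$$\mu-\xi\bigl(\mu+L(1-s/k)\bigr).$$

This vanishes for $\xi=k/(s+\kappa(k-s))$. The derivatives outside $C$ vanish as well, so this point is $T_Su^0$. The decrease of $J$ is $\mu s\xi/2=t_CJ(u^0)$, with $t_C$ from (2.6). This proves the equality.

The maps $T_S$ are linear, and $\mathbb E[T_S]\mathbf 1_C=(1-\rho_{k,\kappa})\mathbf 1_C$. By independence, $\mathbb E[u^N]=(1-\rho_{k,\kappa})^Nu^0$. Jensen's inequality gives the second claim. ∎

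**Remark 3.2.** A remark in [18, Section 3] asserts that $\bar p>0$ whenever $\mathbb E[P_S]=pI$ with $p>1/2$. This requires a further assumption. In the example above, take $k=n$ and uniform sets of size $pn$. With $A=\nabla^2J$,

$$\|(I-P_S)u^0\|_A^2=(1-p)\bigl(1+(\kappa-1)p\bigr)\|u^0\|_A^2.$$

Hence (1.1) fails for every $\bar p>0$ once $(\kappa-1)(1-p)\ge1$.

### 3.2 A fixed rank

We now construct a single $J$ that is difficult for all samplings at once. The non-smooth term selects $r+1$ coordinates, and a step makes almost no progress unless it contains all of them. We use the convention $0^0=1$.

**Theorem 3.3.** *Let $0\le r<n$, $\delta\in[0,1]$, $N\ge1$, and $\varepsilon>0$. There is $J$ satisfying (J-S) and (J-R), with $\mu=1$ and some $L$, that has the following property. For every $C\subset[n]$ with $|C|=r+1$ there is $u^0\ne\hat u$ such that, for $G=\iota_C$ and every sequence of sets $S(i)$,*

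$$\mathcal E(u^N)\ge(\delta^{2M}-\varepsilon)\,\mathcal E(u^0),\qquad M:=|\{i<N:C\subset S(i)\}|.$$

*If $\delta=0$, then $J$ is quadratic with Hessian $I+LB^*B$ for some $B\in\mathbb R^{r\times n}$.*

*Proof.* Choose $B\in\mathbb R^{r\times n}$ with any $r$ columns independent, for instance a Vandermonde matrix. Write $B_W$ for its columns in a set $W$. For $|C|=r+1$, the kernel of $B_C$ is spanned by a unit vector $x^C$ with no zero entry on $C$. We extend $x^C$ by zero outside $C$.

If $\delta=0$, take $\beta:=0$ and $\varphi(t):=t^2/2$. Otherwise, choose $\beta\in(0,\delta)$ with $\beta^{2m}\ge\delta^{2m}-\varepsilon/2$ for all $m\le N$. Then take $\varphi$ from Lemma B.1 for the finite set

$$Z:=\{(-\beta)^mx_j^C:\ 0\le m\le N,\ |C|=r+1,\ j\in C\}.$$

We define

$$J(u):=\sum_{j=1}^n\varphi(u_j)+\frac L2\|Bu\|^2,$$

having scaled $B$ so that $\|B\|\le1$. Since $1\le\varphi''\le1+\delta$, both (J-R) and (J-S) hold.

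Fix $C$ and the sets $S(i)$, and take $u^0:=x:=x^C$. Then $\hat u=0$, $F(\hat u)=0$, and $\mathcal E(u^0)=(1+\beta)/2$. We claim that

$$u^i\to(-\beta)^{M_i}x\quad\text{as }L\to\infty,\qquad M_i:=|\{l<i:C\subset S(l)\}|,\quad i\le N.\tag{3.1}$$

This holds for $i=0$. Assume it for some $i<N$, and set $D:=\operatorname{diag}(\varphi''(u^i_j))$. We apply $\varphi'$ entrywise, and use subscripts for restrictions to sets of coordinates.

If $C\not\subset S(i)$, the step $h:=u^{i+1}-u^i$ is supported on $W:=C\cap S(i)$, and

$$(L^{-1}D_W+B_W^*B_W)h_W=-L^{-1}\varphi'(u^i)_W-B_W^*Bu^i.$$

The matrix $B_W$ is injective because $|W|\le r$. The right-hand side tends to zero because $Bx=0$. Hence $h\to0$.

If $C\subset S(i)$, then

$$u^{i+1}_C=(D_C+LB_C^*B_C)^{-1}\bigl(D_Cu^i_C-\varphi'(u^i)_C\bigr).$$

By the choice of $\varphi$, we have $D_C\to I$, and the last bracket tends to $(-\beta)^{M_i+1}x_C$. As $D_C\ge I$, the inverse differs from $(I+LB_C^*B_C)^{-1}$ by at most $\|D_C-I\|$ in norm. It therefore tends to the orthogonal projection onto the span of $x_C$. This proves (3.1).

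Consequently,

$$\mathcal E(u^N)\ge\sum_j\varphi(u_j^N)\to\beta^{2M}\frac{1+\beta}2=\beta^{2M}\mathcal E(u^0).$$

There are finitely many choices of $C$ and $S(0),\dots,S(N-1)$, so one large $L$ serves them all. ∎

In the next result, the *worst-case error* is the supremum of $\mathbb E[\mathcal E(u^N)]/\mathcal E(u^0)$. It is taken over all separable $G$, all $u^0\ne\hat u$, and all $J$ on $\mathbb R^n$ that satisfy (J-S) and (J-R) with the given $\delta$ and $r$ and arbitrary $\mu,L$.

**Corollary 3.4.** *Let $0\le r<n$, $\delta\in[0,1]$, and $N\ge1$. For $1\le\tau\le n$, set*

$$\pi^*:=\binom{\tau}{r+1}\Big/\binom n{r+1}\le(\tau/n)^{r+1}.$$

1. *For every fixed i.i.d. sampling, the worst-case error equals $\bigl(1-(1-\delta^2)\pi_{r+1}\bigr)^N$.*
2. *Among i.i.d. samplings with $|S|\le\tau$ whose law may depend on $J$, but not on $G$ or $u^0$, the least worst-case error is $\bigl(1-(1-\delta^2)\pi^*\bigr)^N$. Uniform sets of size $\tau$ attain it.*
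3. *For any random sequence of sets of size at most $\tau$ whose joint law depends only on $J$, the worst-case error is at least $1-(1-\delta^2)N\pi^*$.*

*Proof.* The upper bounds follow from Theorem 2.1 and Example 2.3. For the lower bounds we use Theorem 3.3 and let $\varepsilon\to0$.

For i.i.d. sets, $\mathbb E[\delta^{2M}]=(1-(1-\delta^2)\mathbb P[C\subset S])^N$. Choosing the least likely $C$ gives 1. A set of size at most $\tau$ contains at most the fraction $\pi^*$ of all sets $C$. Hence $\pi_{r+1}\le\pi^*$, which gives 2. By the same averaging, some $C$ has $\mathbb E[M]\le N\pi^*$ in case 3. There we use $\delta^{2M}\ge1-(1-\delta^2)M$. ∎

In particular, there is no uniform rate at $\delta=1$. Beyond this value, convergence itself fails.

**Example 3.5 (Failure for $\delta>1$).** Take $\varphi$ from Lemma B.1 with $\beta=1$ and $Z=\{-1,1\}$. Let $J(u)=\sum_j\varphi(u_j)$ and $G=0$. From a point of $\{-1,1\}^n$, a step merely flips the signs of the sampled coordinates. The iterates never approach $\hat u=0$, whatever the sampling.

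## 4 Adaptive methods

The example of Theorem 3.3 is easy for a method that notices which coordinates move. We now allow such information.

**Definition 4.1.** A *residual* at $u$ is a vector whose $j$th entry is computed from $J$, $u$ and the single function $G_j$, and vanishes whenever $0\in\partial G_j(u_j)+\partial_jJ(u)$. A method is *residual-driven with fraction $p$* if it knows $J$ and does the following on each iteration:

1. It observes $u^i$ and a residual of its choice at $u^i$.
2. From its observations and internal randomness, it chooses a set $S(i)$ with $|S(i)|\le pn$ and a point $v^i\in\operatorname{dom}G$. The point $v^i$ must be supported on coordinates where some iterate or residual has so far been non-zero.
3. It sets $u^{i+1}:=T_{S(i)}v^i$.

Examples of residuals are $u-\operatorname{prox}_{\sigma G}(u-\sigma\nabla J(u))$ and the coordinate-wise duality gaps [4, 12]

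$$\mathcal G_j(u):=\sup_{a\in\mathbb R}\ f_j(u_j)-f_j(a)+(u_j-a)\,\partial_j\Psi(u).\tag{4.1}$$

The definition covers Gauss–Southwell rules, gap-based sampling, inertia, and full forward–backward steps. It does not cover methods that inspect $G$ directly.

### 4.1 A lower bound

**Theorem 4.2.** *Let $p\in(0,1)$, $\mu>0$, and $n=br(r+1)/2$ for integers $b,r\ge1$. There is a quadratic $J$ with Hessian $\mu I+B^*B$, where $B\in\mathbb R^{r\times n}$ has columns of norm at most $\sqrt2$, that has the following property. For every residual-driven method with fraction $p$, started at $u^0=0$, and every $1\le N\le(1-p)^2r/36$, there is $G=\iota_C$ such that*

$$\mathbb E[\mathcal E(u^N)]\ge\frac12\exp\left(-\frac{16N\sqrt\mu}{1-p}\right)\mathcal E(u^0)>0.$$

For $\mu=r^{-2}$, the factor on the right exceeds $1/4$ throughout this range of $N$. For the same $J$ and $G=0$, Example 2.5 multiplies the expected error by at most $(n-\tau)/(n-r)$ on every step.

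*Proof.* Consider the graph on the vertices $0,1,\dots,r$ with $b$ parallel edges between each pair, oriented from the smaller vertex to the larger. We index the coordinates by its edges. Let $B$ be the signed incidence matrix with the row of vertex $0$ removed. Fix an edge $e_1$ between $0$ and $1$, and set

$$J(u):=\frac12\|Bu\|^2+\frac\mu2\|u\|^2-u_{e_1}.$$

We take for $C$ a random cycle. Let $\ell:=1+\lfloor(1-p)(r+1)/4\rfloor$, $w_0:=w_{\ell+1}:=0$, and $w_1:=1$. Draw $w_2,\dots,w_\ell$ uniformly without replacement from the other vertices. For $2\le l\le\ell+1$, draw $e_l$ uniformly among the edges joining $w_{l-1}$ and $w_l$. Put $C:=\{e_1,\dots,e_{\ell+1}\}$. In the variables $z_l=\pm u_{e_l}$, oriented along the cycle, $F$ becomes the function $q$ of Lemma B.2. In particular, $\mathcal E(0)$ is positive and does not depend on $C$.

Fix the internal randomness of the method. We track how much of the cycle it has found. Let $h_0:=1$. If $h_i<\ell$, let $h_{i+1}$ be the least $l\in(h_i,\ell)$ with $e_l\notin S(i)$, or $\ell$ if there is none. If $h_i=\ell$, let $h_{i+1}:=\ell$. We claim that while $h_i<\ell$:

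- $u^i$ is supported on $e_1,\dots,e_{h_i-1}$;
- the residual at $u^i$ is supported on $e_1,\dots,e_{h_i}$;
- all observations so far are determined by $e_1,\dots,e_{h_i}$.

The first property implies the second. Indeed, for $j\notin C$ we have $\partial G_j(0)=\mathbb R$. For $j=e_l$ with $l>h_i$, the tridiagonal form of $q$ gives $\partial_jJ(u^i)=0$. On $e_1,\dots,e_{h_i}$ we have $G_j=0$, so the residual is determined by $u^i$ and these edges.

The claim thus holds for $i=0$. Suppose it holds up to $i$, and that $h_{i+1}<\ell$. Then $v^i$ is supported on $e_1,\dots,e_{h_i}$, and the coordinate $e_{h_{i+1}}$ is held at zero during the step. The subproblem splits at this coordinate. The later part has the solution zero, and the earlier part is determined by $e_1,\dots,e_{h_{i+1}}$. This proves the claim. It also shows that each $h_i$ is a stopping time for the sequence $(e_l)$.

Let $l+2\le\ell$. Given $e_1,\dots,e_l$, the edge $e_{l+2}$ is uniform among the edges that avoid $w_0,\dots,w_l$. Each vertex meets the fraction $2/(r+1)$ of all edges, so the number of such edges is at least

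$$n\left(1-\frac{2(\ell-1)}{r+1}\right)\ge\frac{1+p}2\,n.$$

For $l\ge h_i$, the set $S(i)$ is determined by $e_1,\dots,e_l$. It therefore contains $e_{l+2}$ with conditional probability at most $\theta:=2p/(1+p)$.

If $h_{i+1}-h_i>s$, then $h_i+s<\ell$ and $e_{h_i+1},\dots,e_{h_i+s}\in S(i)$. Considering every second one of these edges, we obtain

$$\mathbb E[h_{i+1}-h_i]\le\sum_{s\ge0}\theta^{\lfloor s/2\rfloor}=\frac2{1-\theta}\le\frac4{1-p}.$$

By Markov's inequality, $h_N-1\le8N/(1-p)$ with probability at least $1/2$. On this event,

$$h_N\le\frac{9N}{1-p}\le\frac{(1-p)r}4<\ell.$$

The claim then applies, and Lemma B.2 with $h=h_N-1$ gives $\mathcal E(u^N)\ge e^{-16N\sqrt\mu/(1-p)}\mathcal E(0)$. The asserted bound thus holds on average over $C$ and the internal randomness. Hence it holds for some fixed $C$. ∎

### 4.2 A matching upper bound

The linear dependence on $r$ cannot be increased when $n$ is large.

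**Proposition 4.3.** *Let $J$ be quadratic and satisfy (J-R) with $r<\infty$. Let $\tau=pn\le n$ be a positive integer, and assume*

$$2(r+1)K\le\tau\qquad\text{for}\qquad K:=\lceil16p^{-1}(r+2)\ln(2n+1)\rceil.\tag{4.2}$$

*Draw $S(0)$ uniformly among the sets of size $\lceil\tau/2\rceil$. For $i=0,\dots,r+1$, set $u^{i+1}:=T_{S(i)}u^i$ and $S(i+1):=S(i)\cup H_i$. Here $H_i$ consists of the $K$ coordinates outside $S(i)$ with the largest gaps $\mathcal G_j(u^{i+1})$, or of all of them if fewer remain. Then $|S(i)|\le\tau$ for $i\le r+1$, and*

$$\mathbb E[\mathcal E(u^{r+2})]\le(1-p/32)\,\mathcal E(u^0).$$

*Proof.* The size bound follows from (4.2). Write $u:=u^0$, $\Delta:=\mathcal E(u)$, and $D:=F(u)-F(u^{r+2})\in[0,\Delta]$. We may assume $\Delta>0$. On $Y:=\operatorname{ran}Q$, define the non-negative convex functions

$$\phi_0(y):=\sup_v\ \Psi(u)-\Psi(v)-\langle y,u-v\rangle,\qquad\phi_j(y):=\sup_a\ f_j(u_j)-f_j(a)+y_j(u_j-a).$$

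Taking $v=\hat u$ and $a=\hat u_j$ shows that

$$\sum_{j=0}^n\phi_j(y)\ge\Delta\qquad(y\in Y).\tag{4.3}$$

Let $y^i:=\nabla\Psi(u^{i+1})\in Y$. Since $J$ is quadratic and the sets are nested, $u^{i+1}$ minimises $F$ on $u+\operatorname{ran}P_{S(i)}$. For $j\in S(i)\cup\{0\}$, the supremum defining $\phi_j(y^i)$ is therefore attained at $u^{i+1}$. Thus

$$\phi_0(y^i)+\sum_{j\in S(i)}\phi_j(y^i)=F(u)-F(u^{i+1})\le D.\tag{4.4}$$

For the other coordinates, $\phi_j(y^i)=\mathcal G_j(u^{i+1})$.

Set $\eta:=\Delta/(4n)$, and consider the sets

$$V_l(y):=\{j\in[n]:\phi_j(y)>l\eta\}\qquad(y\in Y,\ 1\le l\le4n).$$

For $j\ge1$, the function $\phi_j$ is convex and depends only on $y_j$. For fixed $l$, the set $V_l(y)$ is therefore determined by the membership of $y$ in at most $2n$ closed half-spaces of $Y$. These have at most $\sum_{m\le r}\binom{2n}m\le(2n+1)^r$ membership patterns.

The Chernoff bound also holds for sampling without replacement [7]. For a fixed set $V$ with $|V|>K$, it gives

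$$\mathbb P\bigl[|V\cap S(0)|<p|V|/4\bigr]\le e^{-pK/16}\le(2n+1)^{-r-2}.$$

By the union bound, with probability at least $1-4n/(2n+1)^2\ge1/2$,

$$|V_l(y)|>K\implies|V_l(y)\cap S(0)|\ge p|V_l(y)|/4\qquad\text{for all }y,l.\tag{4.5}$$

Assume (4.5). Fix $i$, and write $V_l:=V_l(y^i)$ and $O:=[n]\setminus(S(i)\cup H_i)$. If $V_l$ meets $O$, then it contains $H_i$, and $|V_l|>K$. In every case, therefore,

$$|V_l\cap O|\le(4/p-1)\,|V_l\cap S(0)|.$$

For $l=4n$ the right-hand side vanishes by (4.4). Hence $\phi_j(y^i)\le4n\eta$ on $O$, and summing over $l$ gives

$$\sum_{j\in O}\phi_j(y^i)\le n\eta+\eta\sum_l|V_l\cap O|\le\frac\Delta4+\Bigl(\frac4p-1\Bigr)\sum_{j\in S(0)}\phi_j(y^i).$$

Together with (4.4), this yields

$$\sum_{j\in\{0,\dots,n\}\setminus H_i}\phi_j(y^i)\le\frac\Delta4+\frac{4D}p.\tag{4.6}$$

As $\dim Y\le r$, Radon's theorem partitions $\{0,\dots,r+1\}$ into $I_1$ and $I_2$ such that two convex combinations coincide:

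$$y:=\sum_{i\in I_1}\gamma_iy^i=\sum_{i\in I_2}\gamma_iy^i.$$

The sets $H_i$ are disjoint. For each $j$, one of the two parts therefore contains no $i$ with $j\in H_i$. By convexity and non-negativity, $\phi_j(y)\le\sum_{i:\,j\notin H_i}\gamma_i\phi_j(y^i)$. We sum over $j$ and use (4.3), (4.6), and $\sum_i\gamma_i=2$. This gives $\Delta\le\Delta/2+8D/p$.

Thus $D\ge p\Delta/16$ with probability at least $1/2$, and $D\ge0$ always. ∎

We can now verify the table of the introduction, for $n$ a multiple of $r(r+1)/2$ satisfying (4.2). The first row is Example 2.5. The second follows from Theorem 4.2 with $\mu=r^{-2}$, and from restarting Proposition 4.3 every $r+2$ steps. The third is Corollary 3.4 with $\delta=0$, because (4.2) gives

$$p^{r+1}\ge\pi^*\ge p^{r+1}\left(1-\frac{r(r+1)}{2\tau}\right)\ge\frac12p^{r+1}.$$

## Conclusion

For strongly convex $J$, the range of Hessian variation allowed in [18] extends to $\delta<1$ for every i.i.d. sampling that reaches each block, and no uniform rate holds beyond it. Once rates are sharp, the proximal step has a cost. For couplings of rank $r$ and unrestricted conditioning, this cost is exponential in $r$ when a fixed fraction of the coordinates is chosen from $J$ alone. It is linear in $r$ for residual-driven methods on large problems with quadratic $J$.

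Two questions remain open here. For a fixed condition number, our multi-step bounds differ by a factor of two in the exponent. For residual-driven methods, we have not determined the dependence on $p$.

## Appendix A. Newton steps and conformal decompositions

**Lemma A.1.** *Assume (J-R), and (J-S) with $\delta\le1$. If $u,v\in\operatorname{dom}G$ and $v\in u+\operatorname{ran}P_S$, then*

$$F(T_Su)\le\delta^2F(u)+(1-\delta^2)F(v).$$

*Proof.* For $\delta=0$ the step is an exact minimisation, so let $\delta>0$. We use the following result of [16]. On a Euclidean space, let $f$ be $m$-strongly convex with $M$-Lipschitz gradient, where $0<m<M$, and let $g$ be convex, proper and lower semicontinuous. Then a forward–backward step of length $\gamma\in(0,2/M]$ multiplies $f+g-\min(f+g)$ by at most $\max\{(1-\gamma m)^2,(1-\gamma M)^2\}$.

Let $X$ be the affine hull of $u$, $T_Su$ and $v$, with the inner product induced by $\nabla^2J(u)$. On $X$, the point $T_Su$ is the forward–backward step of length one from $u$. By (J-S), we may take $m=(1+\delta)^{-1}$ and $M=1+\delta\le2$. The factor is then $\delta^2$, and $\min_XF\le F(v)$. ∎

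The next lemma is a form of the conformal decomposition of [14].

**Lemma A.2.** *Let $a_1,\dots,a_n$ lie in a space of dimension at most $r$, and let $k=\min\{r+1,n\}$. There are finitely many $\alpha^c=(\alpha_0^c,\dots,\alpha_n^c)\ge0$ and sets $C_c\subset[n]$ of size $k$ such that $\alpha_j^c=0$ for $j\in[n]\setminus C_c$, and*

$$\sum_c\alpha^c=(1,\dots,1),\qquad\sum_{j=1}^n\alpha_j^ca_j=\alpha_0^c\sum_{j=1}^na_j.\tag{A.1}$$

*Proof.* If $k=n$, take the single vector $(1,\dots,1)$. Otherwise, the non-negative solutions of the second equation form a pointed polyhedral cone that contains $(1,\dots,1)$. Write this vector as a sum of elements of extreme rays. Each such element has at most $r+1$ non-zero entries, since on a larger support the solutions form a space of dimension at least two. ∎

## Appendix B. Two auxiliary functions

**Lemma B.1.** *Let $0<\beta<\delta$, and let $Z\subset\mathbb R\setminus\{0\}$ be finite. There is $\varphi\in C^2(\mathbb R)$ with $1\le\varphi''\le1+\delta$, $\varphi(0)=\varphi'(0)=0$, and*

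$$\varphi(a)=\frac{1+\beta}2a^2,\qquad\varphi'(a)=(1+\beta)a,\qquad\varphi''(a)=1\qquad(a\in Z).$$

*Proof.* There is a continuous $\chi:[0,\infty)\to[-\beta,\delta-\beta]$, vanishing on $[1,\infty)$, with

$$\chi(0)=-\beta,\qquad\int_0^1\chi(t)\,dt=\int_0^1t\chi(t)\,dt=0.$$

Indeed, start from $-\beta\max\{1-t/w,0\}$ for small $w>0$. Its two moments are $O(w)$. They can be cancelled by an $O(w)$ combination of two fixed non-negative bumps supported on disjoint subintervals of $(1/2,1)$.

Choose $\eta>0$ so that the intervals $[a-\eta,a+\eta]$, $(a\in Z)$, are disjoint and avoid $0$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and

$$\varphi''(t):=1+\beta+\sum_{a\in Z}\chi(|t-a|/\eta).$$

On each half of each interval, the perturbation integrates to zero against affine functions. The claim follows from Taylor's formula with integral remainder. ∎

**Lemma B.2.** *For $\mu>0$ and $z\in\mathbb R^{\ell+1}$, let*

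$$q(z):=\frac12\sum_{l=1}^\ell(z_{l+1}-z_l)^2+\frac\mu2\|z\|^2-z_1.$$

*If $0\le h\le\ell$ and $z_l=0$ for all $l>h$, then $q(z)-\min q\ge e^{-2h\sqrt\mu}\,(q(0)-\min q)$.*

*Proof.* The case $h=0$ is trivial, so let $h\ge1$. Set $\lambda:=e^{-\omega}$, where $\omega>0$ solves $2\cosh\omega=2+\mu$. Then $\omega\le\sqrt\mu$.

For $\ell=\infty$, the minimiser is $z_l=\lambda^l/(1-\lambda)$, with value $-z_1/2$. Truncating this vector only removes non-negative terms. Hence

$$\min q\le-\frac{\lambda}{2(1-\lambda)}.$$

Among the vectors that vanish beyond $h$, the optimality conditions give the minimiser

$$\bar z_l=\frac{\lambda^l-\lambda^{2h+2-l}}{(1-\lambda)(1+\lambda^{2h+1})}\qquad(1\le l\le h),$$

with value $-\bar z_1/2$. Since $\bar z_1\le(1-\lambda^{2h})\lambda/(1-\lambda)$, we obtain $q(z)\ge(1-\lambda^{2h})\min q$. The claim follows because $q(0)=0$. ∎
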